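\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sym}{sym}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\scrH}{\mathscr{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbI}{\mathbb{I}}
\newcommand{\bbM}{\mathbb{M}}
\newcommand{\what}{\widehat}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}

\title{A Short Convergence Proof of the NPDo Approach\\
       for Tensor Block-Diagonalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Wang, and Yang proved a five-part convergence theorem for an alternating
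polar iteration, the NPDo approach, that approximately block-diagonalizes an
$m$-mode tensor. Monotonicity of the objective, $m$ limiting polar
decompositions, and the convergence of $2m$ series hold unconditionally. An
accumulation point is stationary if the first $m-1$ partial gradients have full
column rank there, and it is the limit of all iterates if it is isolated and
all $m$ have full column rank. We give a short, self-contained proof of the
whole theorem under the same hypotheses. Every part follows from one
inequality, in which a step is measured with the positive semidefinite polar
factor as a weight. The inequality also shows, with no rank condition, that the
Gauss-Seidel residuals are square-summable. A $2\times2\times2$ example, which
uses the freedom in the polar factor of a singular matrix, shows that the rank
conditions of the theorem cannot simply be deleted.
\end{abstract}

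\section{Introduction}\label{sec:intro}

Unlike a matrix, a tensor with three or more modes can rarely be diagonalized by
unitary changes of bases. One settles for orthonormal bases that put as much of
its mass as possible into prescribed diagonal blocks. The subject of this paper
is the convergence of an iteration that looks for such bases.

Let $B\in\bbC^{n_1\times\cdots\times n_m}$. Its unfolding
$B_{\mathrm{ufd},\ell}$ is the matrix whose columns are the mode-$\ell$ fibers
of $B$ in a fixed order, and the mode product $B\times_\ell X$ is the tensor
whose $\ell$th unfolding is $XB_{\mathrm{ufd},\ell}$. Fix positive integers
$k_{\ell s}$ for $1\le\ell\le m$ and $1\le s\le t$, with
$k_\ell:=k_{\ell1}+\cdots+k_{\ell t}\le n_\ell$, and put
\[
\St(k,n)=\{P\in\bbC^{n\times k}:P^{\HH}P=I_k\},\qquad
\bbM=\St(k_1,n_1)\times\cdots\times\St(k_m,n_m).
\]
For $\bP=(P_1,\ldots,P_m)$ in the compact set $\bbM$, write
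$P_\ell=[P_{\ell1},\ldots,P_{\ell t}]$, where $P_{\ell s}$ has $k_{\ell s}$
columns. \emph{Principal tensor block-diagonalization} \cite{LWY} is the problem
\begin{equation}\label{eq:opt}
\max_{\bP\in\bbM}\Big\{f(\bP):=\sum_{s=1}^t
\big\|B\times_1P_{1s}^{\HH}\cdots\times_mP_{ms}^{\HH}\big\|_{\F}^2\Big\}.
\end{equation}
One block gives the Tucker decomposition, and scalar blocks give the tensor SVD
of Chen and Saad \cite{CS}.

Li, Wang, and Yang \cite{LWY} treat \eqref{eq:opt} by replacing each $P_\ell$ in
turn with an orthonormal polar factor of the partial gradient. They call this the
NPDo approach, for nonlinear polar decomposition with orthonormal polar factor
dependency. Their main result is \cite[Theorem~4.1]{LWY}, restated below as
Theorem~\ref{thm:main}. Its proof argues by contradiction and calls on four
outside results: the characterization of the maximizers of a trace
\cite[Lemma~4.2]{Li} and a $\sin\Theta$ bound \cite[Theorem~4.1]{Li}, both
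obtained from von Neumann's trace inequality; the uniqueness of the polar
decomposition at full rank; and a lemma of Mor\'e and Sorensen
\cite[Lemma~4.10]{MS}. A companion paper \cite{LWY2} takes the same route for two
matrix variables, and \cite{LWY3} specializes the theorem to the Tucker
decomposition.

{\bf Contributions.}
We prove all of Theorem~\ref{thm:main} from one observation. If the partial
gradient at $P$ has the polar decomposition $Q\Lambda$, then moving from $P$ to
$Q$ raises the objective by at least
\begin{equation}\label{eq:eta}
\big\|(Q-P)\Lambda^{1/2}\big\|_{\F}^2 .
\end{equation}
These gains have a finite sum, so $Q\Lambda=P\Lambda$ in the limit, and $\Lambda$
cancels when it is invertible. The proof uses only elementary matrix algebra and
compactness, and it invokes none of the four results above.

The identity behind \eqref{eq:eta} is known. For real matrices it appears, in
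singular vector coordinates, in Yang's proof of \cite[Lemma~4.2]{Yang}, and it
underlies the error bound of Hu and Ye \cite[Lemma~A.2 and Theorem~A.3]{HY}.
Those authors go on to the lower bound $\sigma_{\min}(\Lambda)\|Q-P\|_{\F}^2$.
That bound says nothing at a rank-deficient limit, which the theorem has to
cover. Our simplification is to leave $\Lambda$ inside the norm, so that a single
estimate serves at every rank. The linearization of a convex objective that we
use is also standard \cite{JNRS,WZL}, and our last step for an isolated
accumulation point reproves the idea of \cite[Lemma~4.10]{MS}. Convergence of all
iterates of related polar iterations, under rank conditions or after a shift, has
been obtained from {\L}ojasiewicz-type inequalities \cite{HY,LZ,Yang}; these are
not needed here.

Section~\ref{sec:traces} proves the estimate for one matrix variable, and
section~\ref{sec:ptbd} describes the iteration. Section~\ref{sec:cvg} contains the
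proof of the theorem, followed by a residual bound and by the corresponding result
for the accelerated iteration under the sufficient-increase assumption of
\cite{LWY}. Section~\ref{sec:eg} gives an example on the rank conditions, and
section~\ref{sec:concl} concludes.

{\bf Notation.}
We write $X^{\HH}$, $\cR(X)$, $\|X\|_2$, $\|X\|_{\F}$, and $\|X\|_{\tr}$ for the
conjugate transpose, the column space, and the spectral, Frobenius, and trace
norms of $X$. For square $X$, $\sym(X)=(X+X^{\HH})/2$, and $X\succeq0$ says that
$X$ is Hermitian positive semidefinite. A \emph{polar decomposition} of
$G\in\bbC^{n\times k}$, $k\le n$, is any factorization $G=Q\Lambda$ with
$Q\in\St(k,n)$ and $\Lambda\succeq0$; the thin SVD supplies one. Since
$G^{\HH}G=\Lambda^2$, the eigenvalues of $\Lambda$ are the $k$ singular values of
$G$, the least of which is $\sigma_{\min}(G)$. For $P,Q\in\St(k,n)$, the diagonal
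matrix $\Theta(\cR(Q),\cR(P))$ holds the canonical angles, whose cosines are the
singular values of $P^{\HH}Q$. Hence
\begin{equation}\label{eq:sin}
\|\sin\Theta(\cR(Q),\cR(P))\|_{\F}^2=k-\|P^{\HH}Q\|_{\F}^2
=\|(I-PP^{\HH})Q\|_{\F}^2 .
\end{equation}
Everything below holds verbatim over the real numbers.

\section{One Polar Step for a Sum of Coupled Traces}\label{sec:traces}

Let $C_1,\ldots,C_t$ be matrices with $n$ rows. For
$X=[X_1,\ldots,X_t]\in\bbC^{n\times k}$ with a fixed column partition, define
\[
\phi(X)=\sum_{s=1}^t\|C_s^{\HH}X_s\|_{\F}^2,\qquad
\scrH(X)=[C_1C_1^{\HH}X_1,\ldots,C_tC_t^{\HH}X_t].
\]
Expanding the squares gives, for all $X$ and $D$,
\begin{equation}\label{eq:expand}
\phi(X+D)=\phi(X)+2\,\Re\tr\big(D^{\HH}\scrH(X)\big)+\phi(D).
\end{equation}

\begin{lemma}\label{lm:step}
For $P,Q\in\St(k,n)$ and $\Lambda\succeq0$,
\begin{equation}\label{eq:identity}
2\,\Re\tr\big((Q-P)^{\HH}Q\Lambda\big)=\big\|(Q-P)\Lambda^{1/2}\big\|_{\F}^2 .
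\end{equation}
If moreover $\scrH(P)=Q\Lambda$, then
$\phi(Q)\ge\phi(P)+\|(Q-P)\Lambda^{1/2}\|_{\F}^2$.
\end{lemma}

\begin{proof}
Let $D=Q-P$. From $(Q-D)^{\HH}(Q-D)=I=Q^{\HH}Q$ we get
$D^{\HH}Q+Q^{\HH}D=D^{\HH}D$. Multiply by $\Lambda$ and take the trace to obtain
\eqref{eq:identity}. The second claim is then \eqref{eq:expand} at $X=P$, because
$\phi(D)\ge0$.
\end{proof}

\section{The Alternating NPDo Iteration}\label{sec:ptbd}

Let $C_{\ell s}$ be the $\ell$th unfolding of the tensor obtained by multiplying
$B$ with $P_{is}^{\HH}$ in every mode $i\ne\ell$. It does not involve $P_\ell$, and
\[
f(\bP)=\sum_{s=1}^t\|C_{\ell s}^{\HH}P_{\ell s}\|_{\F}^2 .
\]
As a function of $P_\ell$ alone, $f$ is therefore a function $\phi$ of
section~\ref{sec:traces}. The associated matrix
\[
\scrH_\ell(\bP)=[C_{\ell1}C_{\ell1}^{\HH}P_{\ell1},\ldots,
                 C_{\ell t}C_{\ell t}^{\HH}P_{\ell t}]
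\in\bbC^{n_\ell\times k_\ell}
\]
is continuous in $\bP$. It is the matrix of \cite[(3.6)]{LWY}, and it equals the
partial gradient of $f$ up to an immaterial factor $2$. A point $\bP\in\bbM$ is
stationary, or a KKT point, if for every $\ell$ we have
$\scrH_\ell(\bP)=P_\ell\Lambda_\ell$ with $\Lambda_\ell$ Hermitian. We will obtain
the stronger form
\begin{equation}\label{eq:KKT}
\scrH_\ell(\bP)=P_\ell\Lambda_\ell,\quad
\Lambda_\ell=P_\ell^{\HH}\scrH_\ell(\bP)\succeq0\quad\text{for }1\le\ell\le m.
\end{equation}

The iteration \cite[Algorithm~3.1]{LWY} starts from any $\bP^{(0)}\in\bbM$. For
$j=0,1,\ldots$ and $\ell=1,\ldots,m$, it defines $P_\ell^{(j+1)}$ by a polar
decomposition
\begin{equation}\label{eq:iter}
\what\scrH_\ell^{(j)}:=
\scrH_\ell\big(P_1^{(j+1)},\ldots,P_{\ell-1}^{(j+1)},P_\ell^{(j)},\ldots,P_m^{(j)}\big)
=P_\ell^{(j+1)}\Lambda_\ell^{(j)} .
\end{equation}
If there are several polar decompositions, any of them may be taken.

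\section{Convergence Analysis}\label{sec:cvg}

\subsection{The Alternating Iteration}

An accumulation point of a sequence is \emph{isolated} if some neighborhood of it
contains no other accumulation point. In the series below, a term whose factor
$\sigma_{\min}$ vanishes counts as $0$.

\begin{theorem}[{\cite[Theorem~4.1]{LWY}}]\label{thm:main}
Let $\{\bP^{(j)}\}$ satisfy \eqref{eq:iter}. Suppose that $\bP^{(j)}\to\bP_*$ along
an infinite index set $\bbI$, and let $(\what P_{*1},\ldots,\what P_{*\,m-1})$ be any
accumulation point of $\{(P_1^{(j+1)},\ldots,P_{m-1}^{(j+1)})\}_{j\in\bbI}$. Put
\[
\what\scrH_{*\ell}=\scrH_\ell(\what P_{*1},\ldots,\what P_{*\,\ell-1},
P_{*\ell},\ldots,P_{*m}).
\]
\begin{enumerate}
\item[\rm(a)] The values $f(\bP^{(j)})$ are nondecreasing and have a finite limit.
\item[\rm(b)] For $1\le\ell\le m$,\footnote{The left side of \cite[(4.3)]{LWY} is
printed as $\what\scrH_{*\ell}P_{*\ell}$. This is a misprint: the product is
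undefined unless $k_\ell=n_\ell$, and the proof there establishes the equation
given here.}
\[
\what\scrH_{*\ell}=P_{*\ell}\Lambda_{*\ell},\qquad
\Lambda_{*\ell}=P_{*\ell}^{\HH}\what\scrH_{*\ell}\succeq0 .
\]
In particular, $\bP_*$ satisfies \eqref{eq:KKT} whenever
$\what P_{*\ell}=P_{*\ell}$ for all $\ell\le m-1$.
\item[\rm(c)] If $\rank\scrH_\ell(\bP_*)=k_\ell$ for all $\ell\le m-1$, then
$\what P_{*\ell}=P_{*\ell}$ for these $\ell$, and $\bP_*$ satisfies \eqref{eq:KKT}.
\item[\rm(d)] If $\rank\scrH_\ell(\bP_*)=k_\ell$ for all $\ell\le m$ and the
accumulation point $\bP_*$ is isolated, then $\bP^{(j)}\to\bP_*$ as $j\to\infty$.
\item[\rm(e)] For $1\le\ell\le m$,
\begin{gather*}
\sum_{j=0}^\infty\sigma_{\min}(\what\scrH_\ell^{(j)})\,
\big\|\sin\Theta\big(\cR(P_\ell^{(j+1)}),\cR(P_\ell^{(j)})\big)\big\|_{\F}^2<\infty,\\
\sum_{j=0}^\infty\sigma_{\min}(\what\scrH_\ell^{(j)})\,
\frac{\big\|\what\scrH_\ell^{(j)}-P_\ell^{(j)}[P_\ell^{(j)}]^{\HH}
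\what\scrH_\ell^{(j)}\big\|_{\F}^2}{\big\|\what\scrH_\ell^{(j)}\big\|_{\F}^2}<\infty.
\end{gather*}
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lm:step}, update \eqref{eq:iter} raises $f$ by at least
$\eta_\ell^{(j)}:=\|(P_\ell^{(j+1)}-P_\ell^{(j)})[\Lambda_\ell^{(j)}]^{1/2}\|_{\F}^2$.
Since $f$ is bounded on $\bbM$, this gives (a) and
\begin{equation}\label{eq:sum}
\sum_{j=0}^\infty\sum_{\ell=1}^m\eta_\ell^{(j)}
\le\max_{\bbM}f-f(\bP^{(0)})<\infty .
\end{equation}

For (b), shrink $\bbI$ so that $\bP^{(j+1)}$ converges along it to a point
$\what\bP_*$ with the given first $m-1$ components. Along $\bbI$, we then have
$\what\scrH_\ell^{(j)}\to\what\scrH_{*\ell}$, and
$\Lambda_\ell^{(j)}=[P_\ell^{(j+1)}]^{\HH}\what\scrH_\ell^{(j)}$ tends to some
$\Lambda_{*\ell}\succeq0$. As $\eta_\ell^{(j)}\to0$, we get
$(\what P_{*\ell}-P_{*\ell})\Lambda_{*\ell}^{1/2}=0$. The limit of \eqref{eq:iter}
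thus reads
\begin{equation}\label{eq:limit}
\what\scrH_{*\ell}=\what P_{*\ell}\Lambda_{*\ell}=P_{*\ell}\Lambda_{*\ell}
\qquad\text{for }1\le\ell\le m,
\end{equation}
which proves (b).

For (c), use induction on $\ell$. If $\what P_{*i}=P_{*i}$ for all $i<\ell$, then
$\what\scrH_{*\ell}=\scrH_\ell(\bP_*)$ has rank $k_\ell$. So $\Lambda_{*\ell}$ is
invertible and cancels in \eqref{eq:limit}, leaving $\what P_{*\ell}=P_{*\ell}$.
Now apply (b).

For (d), the same induction runs up to $\ell=m$ and yields $\what\bP_*=\bP_*$. By
compactness, $\bP^{(j+1)}\to\bP_*$ along every index set along which
$\bP^{(j)}\to\bP_*$. One such set is $\mathbb J=\{j:\bP^{(j)}\in\mathbb B\}$, where
$\mathbb B$ is a closed ball of positive radius about $\bP_*$ that contains no other
accumulation point. Hence $j+1\in\mathbb J$ for all large $j\in\mathbb J$. Being
infinite, $\mathbb J$ contains all large integers, and (d) follows.

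For (e), abbreviate \eqref{eq:iter} as $G=Q\Lambda$, and let $P=P_\ell^{(j)}$,
$\Pi=I-PP^{\HH}$, and $\sigma=\sigma_{\min}(G)$. We may assume $\sigma>0$. From
$\|\Lambda\|_{\F}=\|G\|_{\F}$, $\Pi Q=\Pi(Q-P)$, and $\Lambda\succeq\sigma I$, in
this order,
\begin{equation}\label{eq:chain}
\sigma\frac{\|\Pi G\|_{\F}^2}{\|G\|_{\F}^2}
\le\sigma\|\Pi Q\|_{\F}^2
\le\sigma\|Q-P\|_{\F}^2
\le\big\|(Q-P)\Lambda^{1/2}\big\|_{\F}^2 .
\end{equation}
By \eqref{eq:sin}, the first two members are the terms of the two series. The last
is $\eta_\ell^{(j)}$, which is summable by \eqref{eq:sum}.
\end{proof}

\subsection*{Discussion}

The series in (e) force a residual to vanish when
$\sigma_{\min}(\what\scrH_\ell^{(j)})$ stays away from $0$, and they are used in
\cite{LWY} under that assumption. Inequality \eqref{eq:sum} does more. Consider the
Gauss-Seidel residuals
\[
R_\ell^{(j)}=\what\scrH_\ell^{(j)}
-P_\ell^{(j)}\sym\big([P_\ell^{(j)}]^{\HH}\what\scrH_\ell^{(j)}\big),
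\]
whose norms, scaled by constants, make up the stopping test \cite[(3.12)]{LWY}.

\begin{corollary}\label{cor:res}
Every sequence satisfying \eqref{eq:iter} obeys
$\sum_{j=0}^\infty\sum_{\ell=1}^m\|R_\ell^{(j)}\|_{\F}^2\le\|B\|_{\F}^4$.
In particular, for each $N\ge1$ there is $j<N$ with
$\sum_{\ell}\|R_\ell^{(j)}\|_{\F}^2\le\|B\|_{\F}^4/N$.
\end{corollary}

\begin{proof}
A mode product with the conjugate transpose of an orthonormal matrix does not
increase the Frobenius norm. So $\|C_{\ell s}\|_2\le\|B\|_{\F}$ and
$f\le\|B\|_{\F}^2$ on $\bbM$, and consequently
$\|\scrH_\ell\|_{\F}^2\le\|B\|_{\F}^2f\le\|B\|_{\F}^4$. In the notation of
\eqref{eq:chain}, the Hermitian $\Omega$ that minimizes
$\|G-P\Omega\|_{\F}^2=\|\Pi G\|_{\F}^2+\|P^{\HH}G-\Omega\|_{\F}^2$ is
$\sym(P^{\HH}G)$. Comparing it with $\Omega=\Lambda$ gives
\[
\|R_\ell^{(j)}\|_{\F}^2\le\|(Q-P)\Lambda\|_{\F}^2
\le\|\Lambda\|_2\,\eta_\ell^{(j)}\le\|B\|_{\F}^2\,\eta_\ell^{(j)} .
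\]
Sum over $j$ and $\ell$, and use \eqref{eq:sum}.
\end{proof}

These residuals are evaluated at $m$ different points within a sweep. Their
vanishing does not by itself make $\bP_*$ stationary; see section~\ref{sec:eg}.

\subsection*{Extension}

It is remarked in \cite{LWY} that the theorem carries over to other objectives, and
the present proof has the same scope. Let $f$ and the $\scrH_\ell$ be any continuous
functions on $\bbM$ such that replacing $P_\ell$ by any $Q\in\St(k_\ell,n_\ell)$
changes $f$ by at least $\Re\tr\big((Q-P_\ell)^{\HH}\scrH_\ell(\bP)\big)$. By
\eqref{eq:identity}, update \eqref{eq:iter} then gains at least $\eta_\ell^{(j)}/2$.
The bound in \eqref{eq:sum} doubles, and the rest of the proof of
Theorem~\ref{thm:main} is unchanged.

\subsection{The Accelerated Iteration}

The accelerated method \cite[Algorithm~3.2]{LWY} is analyzed there under the
assumption that, for some constant $c>0$ and all $j$,
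\begin{equation}\label{eq:assume}
f(\bP^{(j+1)})-f(\bP^{(j)})\ge c\max_{1\le\ell\le m}
\Big[\|\scrH_\ell^{(j)}\|_{\tr}
-\Re\tr\big([P_\ell^{(j)}]^{\HH}\scrH_\ell^{(j)}\big)\Big],
\end{equation}
where $\scrH_\ell^{(j)}=\scrH_\ell(\bP^{(j)})$. No other property of the method is
needed.

\begin{theorem}[{\cite[Theorem~4.2]{LWY}}]\label{thm:acc}
If a sequence $\{\bP^{(j)}\}$ in $\bbM$ satisfies \eqref{eq:assume}, then
$f(\bP^{(j)})$ is nondecreasing with a finite limit, and every accumulation point
satisfies \eqref{eq:KKT}. The series in Theorem~\ref{thm:main}{\rm(e)} converge once
$\what\scrH_\ell^{(j)}$ is replaced by $\scrH_\ell^{(j)}$ and $\cR(P_\ell^{(j+1)})$
by $\cR(\scrH_\ell^{(j)})$.
\end{theorem}

\begin{proof}
Take polar decompositions $\scrH_\ell^{(j)}=Q_\ell^{(j)}\Lambda_\ell^{(j)}$. Since
$\|\scrH_\ell^{(j)}\|_{\tr}=\tr\Lambda_\ell^{(j)}$, identity \eqref{eq:identity}
shows that the bracket in \eqref{eq:assume} equals
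$\frac12\|(Q_\ell^{(j)}-P_\ell^{(j)})[\Lambda_\ell^{(j)}]^{1/2}\|_{\F}^2$. So
$f(\bP^{(j)})$ is nondecreasing and bounded, and these squares are summable. Given an
accumulation point $\bP_*$, choose a subsequence along which $\bP^{(j)}\to\bP_*$ and
$Q_\ell^{(j)}\to Q_{*\ell}$ for all $\ell$. Exactly as in \eqref{eq:limit},
$\scrH_\ell(\bP_*)=Q_{*\ell}\Lambda_{*\ell}=P_{*\ell}\Lambda_{*\ell}$ with
$\Lambda_{*\ell}\succeq0$. The series are bounded through \eqref{eq:chain}, because
$\cR(Q_\ell^{(j)})=\cR(\scrH_\ell^{(j)})$ when $\sigma_{\min}(\scrH_\ell^{(j)})>0$.
\end{proof}

\section{An Example}\label{sec:eg}

The following cycle is in the spirit of Powell's examples for coordinate search
\cite{Powell}. Let $m=3$ and $n_\ell=k_\ell=t=2$, so that all blocks are scalars. Let
every entry of $B$ be $1$, except that $b_{121}=0$, and put
\[
J=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad
E=\begin{bmatrix}1&1\\1&1\end{bmatrix}\succeq0 .
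\]
Both $E=IE$ and $E=JE$ are polar decompositions.

When each $P_\ell$ is $I$ or $J$, the $s$th columns of $P_1,P_2,P_3$ select one entry
of $B$. The $s$th column of $\scrH_\ell$ is that entry times the mode-$\ell$ fiber
through it. Thus
\[
\scrH_1(I,I,I)=[b_{:11},b_{:22}],\quad
\scrH_2(J,I,I)=[b_{2:1},b_{1:2}],\quad
\scrH_3(J,J,I)=[b_{22:},b_{11:}].
\]
None of these fibers contains $b_{121}$, so all three matrices equal $E$.
Interchanging $I$ and $J$ in all arguments only swaps the two columns. Hence
\eqref{eq:iter} admits the periodic run
\[
\bP^{(j)}=(I,I,I)\ \text{for even }j,\qquad
\bP^{(j)}=(J,J,J)\ \text{for odd }j,
\]
along which $\what\scrH_\ell^{(j)}=E$ and $R_\ell^{(j)}=0$ for all $j$ and $\ell$. Yet
\[
P_2^{\HH}\scrH_2(\bP)=\begin{bmatrix}1&1\\0&1\end{bmatrix}\ \text{at }(I,I,I),\qquad
P_2^{\HH}\scrH_2(\bP)=\begin{bmatrix}1&0\\1&1\end{bmatrix}\ \text{at }(J,J,J),
\]
and neither matrix is Hermitian. Both accumulation points are isolated, neither is
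stationary, and the sequence does not converge. Parts (c) and (d) of
Theorem~\ref{thm:main} therefore become false if their rank conditions are deleted.
The run depends on an unfavorable choice among the polar factors of the singular
matrix $E$, which \eqref{eq:iter} permits. We make no claim about particular rules
for that choice.

\section{Conclusion}\label{sec:concl}

The convergence theorem of Li, Wang, and Yang follows, with its hypotheses unchanged,
from the summability of $\|(Q-P)\Lambda^{1/2}\|_{\F}^2$ over all updates. Passing to a
limit gives the polar equations. Cancelling $\Lambda$ gives the statements that assume
full rank, and bounding $\Lambda$ from below gives the series. Bounding $\Lambda$ from
above shows in addition that the Gauss-Seidel residuals are always square-summable,
although, for arbitrary choices of polar factors, stationarity can fail at a
rank-deficient accumulation point.

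\end{document}
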